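# Analytic Weights Are Not Always as Good as Learned Weights in LISTA

Claude

*Autonomous unpublished manuscript*

## Abstract

Analytic LISTA (ALISTA) computes one weight matrix from the dictionary and trains two scalars per layer. Its convergence theorem covers sparsity $s<(1+1/\mu)/2$, where $\mu$ bounds the generalized mutual coherence. That theorem concerns weights that minimize the coherence, whereas the algorithm minimizes a Frobenius norm. We show that the worst-case noiseless sparsity threshold of the algorithm, over dictionaries with $M$ atoms, is
$$\frac{1+1/\mu}{2+(M-1)\mu^2}$$
up to an additive 6, whenever $\mu\le1/50$ and $(M-1)\mu^2\ge1$. The lower bound holds at every depth and for all step sizes and thresholds, even if they depend on the signal. For fixed $s$, we construct dictionaries with $O(\mu^{-3})$ atoms on which ALISTA has relative error $1-O(\mu)$ on most supports, while a freely chosen tied matrix converges linearly. Minimizing the coherence exactly, column by column, does not match learned weights either. On another family of dictionaries, it fails on a 2-sparse vector, while a freely chosen tied matrix reaches an arbitrarily large identifiability limit.

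## 1 Introduction

Let $D=[d_1,\dots,d_M]\in\mathbb R^{N\times M}$ have full row rank and unit columns, called atoms. The task is to recover $x^*$ from the noiseless observation $b=Dx^*$, given that
$$x^*\in\mathcal X(B,s)=\{x:\|x\|_\infty\le B,\ \|x\|_0\le s\}.$$
LISTA (Gregor & LeCun, 2010) does this by training the matrices of a truncated soft-thresholding iteration. Its tied form is
$$x^{(k+1)}=\eta_{\theta^{(k)}}\Big(x^{(k)}-\gamma^{(k)}W^T(Dx^{(k)}-b)\Big),\qquad x^{(0)}=0,\tag{1}$$
where $\eta_\theta(z)=\operatorname{sign}(z)\max(|z|-\theta,0)$ acts entrywise and $\theta^{(k)}\ge0$.

Liu, Chen, Wang & Yin (2019) proposed to compute $W=[w_1,\dots,w_M]$ from $D$ alone. Their theory uses the generalized mutual coherence
$$\tilde\mu(D)=\max_i\mu_i,\qquad \mu_i=\min_{w^Td_i=1}\ \max_{j\ne i}|w^Td_j|.\tag{2}$$
We call $W$ *coherence-optimal* if each column $w_i$ solves the $i$-th problem in (2). Their algorithm, ALISTA, uses the *Frobenius weights*
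$$\tilde W=\arg\min\big\{\|W^TD\|_F^2:\ w_i^Td_i=1\text{ for all }i\big\}.\tag{3}$$

Their Theorem 1 implies the following. If $W$ is coherence-optimal, $\tilde\mu(D)\le\mu$ and $2\le s<(1+1/\mu)/2$, then $\gamma^{(k)}=1$ and suitable fixed thresholds give
$$\|x^{(k)}-x^*\|_2\le sB\big((2s-1)\mu\big)^k\qquad\text{for all }x^*\in\mathcal X(B,s).\tag{4}$$
In their experiments on Gaussian dictionaries, $\tilde W$ performs as well as a trained matrix.

### 1.1 Related Work

Linear convergence of LISTA was proved by Chen et al. (2018). The lower bound of Liu et al. (2019, Theorem 2) excludes superlinear convergence for networks that have no false positives and satisfy a singular value condition. It tends to zero with depth and does not distinguish analytic from learned weights. Later work adds input-dependent scalars (Behrens et al., 2021) and momentum (Chen et al., 2021). These guarantees again assume that the weights have small coherence with $D$, while the implementations minimize a Frobenius norm.

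The condition $s<(1+1/\mu)/2$ is known to be sharp, through examples on which every decoder fails (Cai et al., 2010). Such examples cannot separate two choices of weights.

Frobenius objectives can fail to control coherence in dictionary learning (Livezey et al., 2019), and minimum-norm filters have a localization bias (Sekihara et al., 2005). Borobia et al. (2026) relate the leverage scores of a code to its affine readouts. Closest to our mechanism, Elvetun & Nielsen (2021) weight the $\ell_1$ norm by the square roots of the leverage scores. They prove that this recovers every 1-sparse vector when no two atoms are parallel. We will see that (3) implicitly weights by the scores themselves. None of these works bounds the error of (1) over all parameter schedules.

Our upper bound combines the usual coherence estimate on the null space (Donoho & Elad, 2003) with geometric continuation (Xiao & Zhang, 2013) and sharpness (Roulet et al., 2020). Our lower bounds use synchrony subspaces, an idea from coupled cell networks (Stewart et al., 2003). One construction uses Kerdock bases (Calderbank et al., 1997), Dirac combs (Donoho & Stark, 1989) and bases supported on lines (Wocjan & Beth, 2005).

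### 1.2 Motivation and Contributions

We ask whether (4) extends to the Frobenius weights, and whether coherence-optimal weights stay competitive beyond the range of (4). Both answers are negative in the worst case.

- Theorems 1 and 2 locate the sparsity threshold of the Frobenius weights within an additive constant, for $\mu\le1/50$ and $(M-1)\mu^2\ge1$.
- Theorem 3 gives dictionaries on which coherence-optimal weights fail at the first sparsity that (4) omits, although another tied matrix reaches the identifiability limit.
- Theorem 4 gives dictionaries on which the Frobenius weights fail for most supports.
- Theorem 5 shows that, on an open set of dictionaries, these weights can succeed on typical supports only by creating large false positives.

Throughout, "learned weights" means the best matrix available in (1). We make no claim that a training algorithm finds it. All proofs are in the appendices.

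## 2 Frobenius Weights: The Sparsity Threshold

Write $G=DD^T$, and let $P=D^TG^{-1}D$ be the projector onto the row space of $D$. The leverage scores are $\lambda_i=P_{ii}$. For $\mu>0$, set
$$\kappa=1+(M-1)\mu^2,\qquad \bar s=\frac{1+1/\mu}{1+\kappa}.$$

**Lemma 1.** *The solution of (3) is unique, with columns $\tilde w_i=G^{-1}d_i/\lambda_i$. If $\tilde\mu(D)\le\mu$, then $1/\kappa\le\lambda_i\le1$.*

A layer of ALISTA with $\gamma>0$ is therefore a preconditioned proximal gradient step for
$$\tfrac12\|P(x-x^*)\|_2^2+\frac\theta\gamma\sum_i\lambda_i|x_i|.$$
The normalization in (3) makes atoms of small leverage cheap. The next two theorems measure the effect.

### 2.1 Recovery Error Upper Bound

**Theorem 1** (Convergence below the threshold). *Let $\tilde\mu(D)\le\mu$ and $1\le s<\bar s$. Put $\Delta=1-s/\bar s$ and $c=\Delta^2/(12s^2\kappa^4)$. Run (1) with*
$$W=\tilde W,\qquad\gamma^{(k)}=\frac1{2\kappa},\qquad\theta^{(k)}=\frac{\Delta\sqrt s\,B}{4s^2\kappa^3}\,e^{-ck}.$$
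*Then $\|x^{(k)}-x^*\|_2\le\sqrt{2\kappa s}\,Be^{-ck}$ for all $k$ and all $x^*\in\mathcal X(B,s)$.*

We have not optimized the rate $c$.

### 2.2 Recovery Error Lower Bound

The lower bound covers a larger class than (1).

**Definition 1.** *A $W$-network starts from $x^{(0)}=0$ and computes*
$$x^{(k+1)}=\phi_k\Big(\sum_{l\le k}\beta_{k,l}\,x^{(l)}-\gamma^{(k)}W^T(Dx^{(k)}-b)\Big).$$
*Here $\phi_k:\mathbb R\to\mathbb R$ is odd and acts entrywise. The functions $\phi_k$ and the real numbers $\beta_{k,l},\gamma^{(k)}$ are otherwise arbitrary, and may depend on $x^*$.*

This class includes momentum, hard thresholding and adaptive scalars. It also includes support selection, provided equal magnitudes are treated alike.

**Theorem 2** (Failure above the threshold). *Let $0<\mu\le1/50$ and $(M-1)\mu^2\ge1$, and let $s$ be an integer with $\bar s+6\le s\le1/(2\mu)$. There are a dictionary with $M$ atoms and $\tilde\mu(D)\le\mu$, and a vector $x^*\in\mathcal X(B,s)$ with $\|x^*\|_2=\sqrt sB$, such that every $\tilde W$-network satisfies*
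$$\|x^{(k)}-x^*\|_2^2\ge\tfrac23\|x^*\|_2^2\qquad\text{for all }k.$$

On the same dictionary, learned weights achieve (4).

Let $s^*(M,\mu)$ be the largest $s\ge0$ such that, on every dictionary with $M$ atoms and $\tilde\mu\le\mu$, ALISTA can make its worst-case error on $\mathcal X(B,s)$ arbitrarily small. Under the hypotheses on $M$ and $\mu$ in Theorem 2, we have $\bar s+7\le(1+1/\mu)/3+7\le1/(2\mu)$. So the theorem applies to $s=\lceil\bar s+6\rceil$, and together with Theorem 1 it gives
$$\bar s-1\le s^*(M,\mu)<\bar s+6.\tag{5}$$
The hypothesis $(M-1)\mu^2\ge1$ holds whenever $M\ge2N$, since $N=\sum_i\lambda_i\ge M/\kappa$.

## 3 Coherence-Optimal Weights: Beyond the Guaranteed Range

Solving the linear programs (2) restores the guarantee (4). One step outside its range, however, the gap to learned weights is unbounded.

The spark of $D$ is the smallest number of linearly dependent atoms. No decoder recovers all of $\mathcal X(B,s')$ when $s'\ge\operatorname{spark}(D)/2$.

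**Theorem 3** (Unbounded separation). *Let $s\ge2$, and let $m\ge s$ be a power of two. There is a dictionary with $m(m+s)$ atoms, $\tilde\mu(D)=1/(2s-1)$ and spark $m+s$, with the following properties.*

1. *There is a nonzero $x^*\in\mathcal X(B,s)$ such that, for every coherence-optimal $W$, every $W$-network satisfies $\|x^{(k)}-x^*\|_2^2\ge\frac m{m+s}\|x^*\|_2^2$ for all $k$.*
2. *For every $s'<(m+s)/2$, some matrix $W$ and some fixed step sizes and thresholds make (1) converge linearly, uniformly on $\mathcal X(B,s')$.*

Part 1 requires every column to be optimal. It does not cover matrices that attain only the overall maximum $\tilde\mu$.

## 4 Typical Signals and Model Perturbation

The dictionaries above have small null spaces, and the bad signals are specially chosen. Neither feature is necessary for the Frobenius weights to fail. In this section, *coherence* means $\max_{i\ne j}|d_i^Td_j|$, which is at least $\tilde\mu(D)$.

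**Theorem 4** (Failure on most supports). *Let $q\ge16$ be a power of two. Call $x^*$ lost if every $\tilde W$-network satisfies*
$$\|x^{(k)}-x^*\|_2^2\ge\frac{2q}{2q+1}\|x^*\|_2^2\qquad\text{for all }k.$$

1. *There is a dictionary with $N=2q^2$, $M=(8q+1)q^2$ and coherence at most $1/q=\sqrt{2/N}$ on which a nonzero 1-sparse vector is lost.*
2. *For every integer $1\le p\le q/16$, there is a dictionary with $N=(4pq+1)q^2$, $M=4p(p+2)q^3$ and coherence at most $1/q$, with the following property. If $S$ is a uniformly random support of size $s\le q/2$, then with probability at least $1-3s/p$, every vector supported on $S$ is lost.*

The coherence in part 1 is within a factor $\sqrt2+o(1)$ of the Welch bound. In part 2, fix $s$ and a large $p$, and let $\mu=1/q\to0$. Learned weights then contract the error bound by $O(\mu)$ per layer, while on most supports ALISTA barely improves on the output zero. This happens with $M=O(\mu^{-3})$, and Theorem 1 shows that the exponent 3 is the smallest possible.

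These examples rely on exact equalities between coordinates. For soft thresholding, a weaker obstruction survives both noise and perturbation of the dictionary.

**Theorem 5** (Perturbed dictionaries). *Let $p\ge1$ and $R\ge2$ be integers, and let $q\ge16pR^2$ be a power of two. There are a dictionary $D$ with $M=4p(p+2)R^2q^3$ atoms and coherence at most $1/q$, and a set $J$ of $2M/(p+2)$ indices, with the following property. Run (1) with any $\hat D$ satisfying $\|\hat D-D\|_2\le q^{-3}$, and with the Frobenius weights of $\hat D$. Then, for every input $b\in\mathbb R^N$, all real step sizes and all nonnegative thresholds,*
$$\max_{i\notin J}|x_i^{(k)}|\le\frac3R\,\max_{l\le k}\,\max_{j\in J}|x_j^{(l)}|\qquad\text{for all }k.$$

A random support of size $s$ avoids $J$ with probability at least $1-2s/p$. For such a signal, reaching $\|x^{(k)}-x^*\|_\infty\le\|x^*\|_\infty/2$ requires a false positive of magnitude at least $R\|x^*\|_\infty/6$ in some layer.

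## 5 Conclusions and Future Work

In the range of (5), replacing (2) by (3) divides the worst-case sparsity threshold by $1+(M-1)\mu^2/2$, up to an additive constant. No choice of depth or scalars recovers the loss. Its cause is the division by $\lambda_i$: the unnormalized matrix $G^{-1}D$ converges linearly for every $s<(1+1/\mu)/2$ (Appendix A).

Our examples do not contradict the Gaussian experiments of Liu et al. They also do not cover their convolutional model, which has one step size per filter, or the symmetric weights of Chen et al. (2021). It remains open whether some efficiently computable matrix matches the best tied matrix on every dictionary.

## A Proof of Theorem 1

*Proof of Lemma 1.* By Cauchy–Schwarz,
$$\sqrt{\lambda_i}=\max_{w\ne0}\frac{|w^Td_i|}{\|D^Tw\|_2},\tag{6}$$
and the maximizers are the nonzero multiples of $G^{-1}d_i$. Problem (3) separates over columns, which gives the formula for $\tilde w_i$. A solution $w$ of the $i$-th problem in (2) has $\|D^Tw\|_2^2\le\kappa$, so $\lambda_i\ge1/\kappa$. Finally, $\lambda_i\le1$ because $P$ is an orthogonal projector. ∎

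The next lemma is also used for Theorem 3. Given positive weights $\omega_i$, define
$$\Phi_s(e)=\min_{|S|\le s}\Big(\sum_{i\notin S}\omega_i|e_i|-\sum_{i\in S}\omega_i|e_i|\Big).$$

**Lemma 2.** *Let $\Omega=\operatorname{diag}(\omega)$ with $1/K\le\omega_i\le1$, and let $W=G^{-1}D\Omega^{-1}$. Suppose $0<2a\le C$ and*
$$\Phi_s(e)\ge a\|e\|_2-C\|Pe\|_2\qquad\text{for all }e.\tag{7}$$
*Put $c=a^2/(3KC^2)$ and $E_k=\sqrt sBe^{-ck}$. With $\gamma^{(k)}=1/(2K)$ and $\theta^{(k)}=aE_k/(KC^2)$, iteration (1) satisfies $\|x^{(k)}-x^*\|_2\le\sqrt{2K}E_k$ on $\mathcal X(B,s)$.*

*Proof.* Let $\gamma=1/(2K)$ and $Q=\Omega-\gamma P$, so that $\gamma I\preceq Q\preceq I$. Write $\|e\|_Q^2=e^TQe$. It suffices to show $\|x^{(k)}-x^*\|_Q\le E_k$ by induction. The case $k=0$ is clear.

Let $e,e_+$ be the errors at layers $k,k+1$, and let $\theta=\theta^{(k)}$. Since $W^TD=\Omega^{-1}P$, there is a subgradient $g$ of $\|\cdot\|_1$ at $x^{(k+1)}$ with
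$$(Q+\gamma P)e_++\theta\,\Omega g=Qe.$$
Off the support of $x^*$ we have $g_i(e_+)_i=|(e_+)_i|$, so $e_+^T\Omega g\ge\Phi_s(e_+)$. Take the inner product of the display with $2e_+$, and use $2e_+^TQe\le\|e_+\|_Q^2+\|e\|_Q^2$ and (7). With $y=\|Pe_+\|_2$, we get
$$\|e_+\|_Q^2+2\theta a\|e_+\|_2\le\|e\|_Q^2+2\theta Cy-2\gamma y^2\le E_k^2+KC^2\theta^2.$$
Hence $u=\|e_+\|_Q/E_k$ satisfies $u^2+6cu\le1+3c$. This forces $u\le1$, and so $u^2(1+6c)\le1+3c$. Since $c\le1/12$, we obtain $u^2\le1-2c\le e^{-2c}$. ∎

*Proof of Theorem 1.* Let $w$ solve the $i$-th problem in (2), and put $y=D^Tw$. Then $y=Py$ and $\|y\|_2\le\sqrt\kappa$. For every $e$,
$$(1+\mu)|e_i|\le\mu\|e\|_1+|y^Te|\le\mu\|e\|_1+\sqrt\kappa\,\|Pe\|_2.\tag{8}$$
Take $\omega_i=\lambda_i$. By Lemma 1 and (8),
$$\Phi_s(e)\ge\frac1\kappa\Big(\|e\|_1-(1+\kappa)s\|e\|_\infty\Big)\ge\frac\Delta\kappa\|e\|_1-2s\sqrt\kappa\,\|Pe\|_2.$$
Apply Lemma 2 with $K=\kappa$, $a=\Delta/\kappa$ and $C=2s\sqrt\kappa$. ∎

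With $\omega_i=1$, inequality (8) gives (7) with $a=1-2s\mu/(1+\mu)$ and the same $C$. This proves the claim about $G^{-1}D$ in Section 5.

## B Proof of Theorem 2

### B.1 A Family of Dictionaries

Let $m\ge2$ be a power of two and let $r\ge2$. Delete the all-ones column of the Sylvester Hadamard matrix of order $m$ to get $H\in\{\pm1\}^{m\times(m-1)}$. Then $H^TH=mI$ and $H^T\mathbf 1=0$.

The ambient space is the orthogonal sum of three parts:

- the span of linearly independent unit vectors $a_1,\dots,a_s$, whose sum we denote by $t$;
- the span of orthonormal vectors $f_1,\dots,f_{m-1}$;
- for each $\nu\le m-1$, a copy of $\mathbb R^{r-1}$ spanned by unit vectors $z_{\nu1},\dots,z_{\nu r}$ with sum zero.

Take $\varepsilon,\alpha,\varphi>0$ with $\varepsilon^2\|t\|_2^2+(m-1)\alpha^2=1$ and $\varphi\alpha<1$. The atoms are the *targets* $a_i$, the *decoys* $c_j$ for $j\le m$, and the *padding atoms* $p_{\nu l}$:
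$$c_j=\varepsilon t+\alpha\sum_\nu H_{j\nu}f_\nu,\qquad p_{\nu l}=\varphi\alpha f_\nu+\sqrt{1-\varphi^2\alpha^2}\,z_{\nu l}.$$
They are unit vectors and span the space. The null space thus has dimension $m$, and a basis is given by the relations
$$\sum_jc_j=m\varepsilon\sum_ia_i,\qquad\sum_lp_{\nu l}=\frac{r\varphi}m\sum_jH_{j\nu}c_j\quad(\nu\le m-1).\tag{9}$$
An assignment of numbers to atoms has the form $d\mapsto w^Td$ exactly when it satisfies (9). We will use two such assignments, in which unlisted values are zero.

- **(T)** For any $\mu$, assign $1$ to $a_i$, $-\mu$ to the other targets, and $\varepsilon(1-(s-1)\mu)$ to every decoy.
- **(P)** With $\xi=1/(r\varphi+r-1)$, assign $1$ to $p_{\nu l}$, $-\xi$ to $p_{\nu l'}$ for $l'\ne l$, and $\xi H_{j\nu}$ to each $c_j$.

**Lemma 3.** *For any dictionary, let $V$ be spanned by vectors in $\{0,\pm1\}^M$ with disjoint supports. If $W^Tb\in V$ and $W^TDV\subset V$, then every $W$-network stays in $V$.*

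*Proof.* An odd function applied entrywise maps $V$ into $V$. The claim follows by induction on $k$. ∎

Let $u$ be the indicator vector of the targets and decoys. Let $x^*$ equal $B$ on the targets and zero elsewhere. Then $b=Bt$ and $Du=(1+m\varepsilon)t$. Lemma 3 with $V=\mathbb Ru$ shows that, for every $W$-network and every $k$,
$$W^Tt\in\mathbb Ru\quad\Longrightarrow\quad\|x^{(k)}-x^*\|_2^2\ge\operatorname{dist}(x^*,\mathbb Ru)^2=\frac m{m+s}\|x^*\|_2^2.\tag{10}$$

### B.2 Choice of Parameters

Put $q=1/\mu\ge50$, and let $m$ be the power of two in $[q+1,2q+2)$. Set
$$r=\Big\lfloor\frac{M-m-s}{m-1}\Big\rfloor,\qquad L=r(m-1),\qquad\varphi=\frac{m-1}q,\qquad\varepsilon_0=\frac1{q-s+1}\le\frac2q.$$
We have $M-1-L\le2m+s-3\le5q$. Hence $L\ge q^2-5q$, and $r\ge(q^2-5q)/(2q+1)\ge6$.

Take the $a_i$ orthonormal and $0<\varepsilon\le\varepsilon_0$. Then $s\varepsilon^2<1$, so $\alpha>0$ is determined, and $\varphi\alpha\le\sqrt{m-1}/q<1$. To reach exactly $M$ atoms, append orthonormal atoms in new coordinates. They affect nothing below.

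**Step 1: $\tilde\mu(D)\le\mu$.** For a target, (T) works because $\varepsilon\le\varepsilon_0$. For a padding atom, (P) works because $r\varphi+r-1\ge(q-5)+5=q$. For $c_j$, assign $1$ to $c_j$, $-1/(m-1)$ to the other decoys, $H_{j\nu}/q$ to each $p_{\nu l}$, and zero to the targets. This satisfies (9), and $m-1\ge q$.

**Step 2: the Frobenius weights.** Since $H^T\mathbf 1=0$ and $\sum_lz_{\nu l}=0$, the matrix $G$ is block diagonal. It equals $I+m\varepsilon^2tt^T$ on the span of the $a_i$, and $\alpha^2(m+r\varphi^2)I$ on the span of the $f_\nu$. Put $\sigma=1+ms\varepsilon^2$ and $\kappa'=1+L/q^2\ge\kappa-5/q$. The leverage scores of targets and decoys are
$$\lambda_T=1-\frac{m\varepsilon^2}\sigma\ge1-m\varepsilon^2,\qquad\lambda_D=\frac{m-1}{m+r\varphi^2}+\frac{s\varepsilon^2}\sigma\le\frac1{\kappa'}+s\varepsilon^2.$$
Since $Gt=\sigma t$, the vector $\tilde W^Tt$ equals $1/(\sigma\lambda_T)$ on targets, $s\varepsilon/(\sigma\lambda_D)$ on decoys, and zero elsewhere. It lies in $\mathbb Ru$ exactly when $s\varepsilon\lambda_T-\lambda_D=0$.

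**Step 3: tuning $\varepsilon$.** The continuous function $s\varepsilon\lambda_T-\lambda_D$ is negative near $\varepsilon=0$. We have $m\varepsilon_0^2+\varepsilon_0\le11/q$, so at $\varepsilon_0$ the function is at least
$$\frac{s(1-11/q)}{q-s+1}-\frac1{\kappa'}.$$
This is nonnegative, because $s\le q/2$ and $s\ge\bar s+6$ give
$$s\big(1+\kappa'(1-11/q)\big)\ge s(1-11/q)(1+\kappa)\ge(s-6)(1+\kappa)\ge q+1.$$
So the function vanishes at some $\varepsilon\in(0,\varepsilon_0]$. For that value (10) applies, and $m/(m+s)\ge2/3$. ∎

## C Proof of Theorem 3

Put $\mu=1/(2s-1)$. In the family of Appendix B.1, take
$$r=m+s,\qquad\varepsilon=1/s,\qquad\varphi=\frac{m-1}{2s-2}.$$
Choose $\alpha>0$ with $\varphi\alpha<1$ and $(m-1)\alpha^2\le1-1/s$. Let the $a_i$ have a common inner product in $[0,1)$, chosen so that $\|t\|_2^2/s^2=1-(m-1)\alpha^2$. There are $m(m+s)$ atoms.

### C.1 Proof of Conclusion 1

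Suppose $d_i=\sum_{j\ne i}v_jd_j$ and $w^Td_i=1$. By Hölder's inequality, $\max_{j\ne i}|w^Td_j|\ge1/\|v\|_1$. Equality forces $w^Td_j=\operatorname{sign}(v_j)/\|v\|_1$ wherever $v_j\ne0$. We apply this to each kind of atom.

**Targets.** The expansion $a_i=\frac sm\sum_jc_j-\sum_{i'\ne i}a_{i'}$ has coefficient norm $1/\mu$, and (T) attains the bound $\mu$. Every optimal column therefore has $w^Tt=1-(s-1)\mu=s\mu$.

**Decoys.** The expansion
$$c_j=\frac1s\sum_ia_i+\frac1{r\varphi}\sum_{\nu,l}H_{j\nu}p_{\nu l}$$
has coefficient norm $1+(m-1)/\varphi=1/\mu$. To attain the bound, assign $1$ to $c_j$, $\mu$ to the targets, $\mu H_{j\nu}$ to each $p_{\nu l}$, and $(m\mu-1)/(m-1)$ to the other decoys. This satisfies (9), and the last value lies in $[-\mu,\mu]$ because $m\ge s$. Every optimal column therefore has $w^Ta_i=\mu$ for all $i$, so $w^Tt=s\mu$.

**Padding atoms.** The second relation in (9) expands $p_{\nu l}$ with coefficient norm $1/\xi$, and (P) attains the bound $\xi\le1/(r-1)\le\mu$. Every optimal column therefore has $w^Tc_j=\xi H_{j\nu}$. Summing over $j$ gives $w^Tt=0$.

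Thus $\tilde\mu(D)=\mu$, and $W^Tt=s\mu\,u$ for every coherence-optimal $W$. Now apply (10). ∎

### C.2 Proof of Conclusion 2

By (9), every null vector is $h=\zeta_0h^0+\sum_{\nu\ge1}\zeta_\nu h^\nu$. Here $h^0$ equals $m/s$ on targets and $-1$ on decoys, and $h^\nu$ equals $1$ on each $p_{\nu l}$ and $-(r\varphi/m)H_{j\nu}$ on $c_j$. All other entries are zero. If $\zeta_\nu\ne0$ for some $\nu\ge1$, then $h$ has at least $r=m+s$ nonzero entries. The vector $h^0$ has exactly $m+s$, so the spark is $m+s$.

Let $\delta=1/(2r\varphi)\le1$. Give weight $\omega=1$ to padding atoms, $\delta$ to decoys, and $\delta s/m$ to targets. Fix $|S|\le s'$ and consider the signed sum that defines $\Phi_{s'}(h)$.

The $\nu$-th padding group contributes at least $(r-2s')|\zeta_\nu|\ge|\zeta_\nu|$. The $m+s$ nonzero weighted entries of $h^0$ all have magnitude $\delta$. By the triangle inequality, targets and decoys together contribute at least
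$$(m+s-2s')\,\delta|\zeta_0|-\delta r\varphi\sum_{\nu\ge1}|\zeta_\nu|.$$
By equivalence of norms, there is $a\in(0,1]$ such that every null vector satisfies
$$\Phi_{s'}(h)\ge\delta|\zeta_0|+\tfrac12\sum_{\nu\ge1}|\zeta_\nu|\ge a\|h\|_2.$$
The function $\Phi_{s'}$ is $\sqrt M$-Lipschitz in $\ell_2$. Taking $h=e-Pe$ gives (7) with $C=1+\sqrt M$. Apply Lemma 2 with $K=1/\min_i\omega_i$. ∎

## D Proof of Theorem 4

The construction also serves for Theorem 5. Let $p,R\ge1$ be integers with $16pR^2\le q$. Put $n=q^2$ and $r=8pqR^2\le q^2/2$.

**Step 1: pairs of unbiased bases.** We use the existence of Kerdock sets (Calderbank et al., 1997). On the binary vector space with $q^2$ elements, there are $q^2/2$ quadratic forms such that the sum of any two distinct ones has a nondegenerate polar form.

Each form $Q_0$ gives an orthonormal basis of $\mathbb R^n$, with vectors $x\mapsto q^{-1}(-1)^{Q_0(x)+u\cdot x}$ indexed by $u$. Take two of the forms, let $Q$ be their sum, and let $A$ be its polar matrix. Completing the square shows that the inner products between the two bases are
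$$q^{-2}\sum_x(-1)^{Q(x)+(u+v)\cdot x}=\Gamma\,(-1)^{Q(A^{-1}u)+Q(A^{-1}v)+u^TA^{-1}v},$$
with $\Gamma$ independent of $u,v$. This matrix is orthogonal, so $|\Gamma|=1/q$. After sign changes and a linear reindexing, it becomes the symmetric orthogonal matrix
$$H_{uv}=q^{-1}(-1)^{\operatorname{Tr}(u_1v_1+u_2v_2)},\qquad u,v\in\mathbb F_q^2.$$
We may thus select $r$ of the bases and arrange them in pairs $(U_h,U_hH)$, $h\le r/2$.

**Step 2: sparse relations.** Fix $p$ slopes $a\in\mathbb F_q$. For each of them and all $\beta,\chi\in\mathbb F_q$, define
$$f(u)=q^{-1/2}\,\mathbf 1[u_2=au_1+\beta]\,(-1)^{\operatorname{Tr}(\chi u_1)}.$$
These vectors form a family $\mathcal F$ of $p$ orthonormal bases. Lines of different slopes meet once, so vectors from different bases have inner product $\pm1/q$. Summing over the line gives
$$(Hf)(v)=q^{-1/2}\,\mathbf 1[v_1=av_2+\chi]\,(-1)^{\operatorname{Tr}(\beta v_2)}.$$
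Put $E=[I,-H]$. Then $c_f=\sqrt q\,E^Tf$ has exactly $2q$ nonzero entries, all $\pm1$. Moreover $[U_h,U_hH]E^T=0$ and $EE^T=2I$.

**Step 3: the dictionary.** Fix $1\le g\le r/2$ and $0<\tau\le\tau_0=1/(2R\sqrt q)$. The ambient space consists of blocks $0,1,\dots,g$, each a copy of $\mathbb R^n$. The atoms are as follows.

- For each $h\le g$, there are $2n$ *decoys*. They are the columns of $\sqrt{1-\tau^2}\,[U_h,U_hH]$ in block $0$, stacked with $\tau E$ in block $h$.
- For each $h\le g$, there are $pn$ *targets*. They are the vectors of $\mathcal F$, placed in block $h$.
- For each $h>g$, the columns of $[U_h,U_hH]$ are placed in block $0$.

All atoms have unit norm. Decoys from one basis are orthogonal, and decoys from the two bases of a pair have inner product $(1-2\tau^2)H_{uv}$. A target and a decoy have inner product at most $\tau/\sqrt q\le1/q$ in magnitude. Steps 1 and 2 cover the remaining cases, so the coherence is at most $1/q$.

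By Step 2, $G$ is block diagonal. It equals $(r-2g\tau^2)I$ on block $0$ and $(p+2\tau^2)I$ on the other blocks. Hence targets and decoys have leverage scores
$$\lambda_T=\frac1{p+2\tau^2}\ge\frac1{2p},\qquad\lambda_D=\frac{1-\tau^2}{r-2g\tau^2}+\tau^2\lambda_T\le\frac1r+\tau^2\lambda_T.$$
Define $\varrho(\tau)=\tau\lambda_T/(\sqrt q\,\lambda_D)$. It is continuous and tends to zero with $\tau$. Since $2p/r=\tau_0^2$,
$$\varrho(\tau_0)\ge\frac{\tau_0}{\sqrt q\,(2p/r+\tau_0^2)}=R.\tag{11}$$

**Step 4: an invariant subspace.** Take $R=1$ and choose $\tau$ with $\varrho(\tau)=1$. For a target $f$ in block $h$, define three vectors in $\{0,\pm1\}^M$ with disjoint supports:

- $e_f$ is the coordinate vector of $f$;
- $c_f$ is the vector of Step 2, placed on the decoys of pair $h$;
- $z_f$ has entry $q\langle f',f\rangle$ at each other target $f'$ of block $h$.

Step 2 gives
$$Dc_f=2\tau\sqrt q\,f,\qquad Dz_f=q(p-1)f.\tag{12}$$
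Since $G^{-1}f=\lambda_Tf$, Lemma 1 gives
$$\tilde W^Tf=e_f+\varrho(\tau)c_f+z_f/q=(e_f+c_f)+z_f/q.$$

Suppose $x^*$ is supported on a set $S$ of targets from distinct blocks. The vectors $e_f+c_f$ and $z_f$, for $f\in S$, have disjoint supports. By the last two displays, their span $V$ satisfies the hypotheses of Lemma 3. The projection of $x^*$ onto $V$ has squared norm $\|x^*\|_2^2/(2q+1)$, so $x^*$ is lost.

For part 1, take $p=g=1$. For part 2, take $g=r/2=4pq$. A fraction $2/(p+2)$ of the atoms are then not targets. Two distinct random atoms are targets of the same block with probability at most $1/g$. So a random $S$ fails to have the required form with probability at most
$$\frac{2s}{p+2}+\frac{s^2}{8pq}\le\frac{3s}p.\qquad∎$$

## E Proof of Theorem 5

**Lemma 4.** *Suppose $w_i=\sum_{j\in J}v_jw_j$ with $i\notin J$ and $\|v\|_1\le1$. For any input, any step sizes and any nonnegative thresholds, iteration (1) satisfies*
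$$|x_i^{(k)}|\le2\|v\|_1Y_k,\qquad Y_k=\max_{l\le k}\max_{j\in J}|x_j^{(l)}|.$$

*Proof.* The functional $\psi(x)=x_i-\sum_jv_jx_j$ vanishes on the range of $W^T$. So the linear part of a layer does not change it.

If $x_i^{(k+1)}>0$, thresholding has lowered coordinate $i$ by exactly $\theta^{(k)}$ and moved every other coordinate by at most $\theta^{(k)}$. In that case $\psi(x^{(k+1)})\le\psi(x^{(k)})$. If $x_i^{(k+1)}\le0$, then $\psi(x^{(k+1)})\le\|v\|_1Y_{k+1}$.

By induction, $\psi(x^{(k)})\le\|v\|_1Y_k$, and so $x_i^{(k)}\le2\|v\|_1Y_k$. Replacing $b$ by $-b$ gives the bound on $-x_i^{(k)}$. ∎

*Proof of Theorem 5.* Use the dictionary of Appendix D with $g=r/2$ and $\tau=\tau_0$, and let $J$ be the set of decoys. Then $q\ge64$, $\tau\ge2/q$ and $|J|\le q^4$. Put $\rho=q^{-3}$, and let hats denote quantities computed from $\hat D$. The formula for the weights in Lemma 1 does not require unit columns.

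**Step 1: the leverage scores barely move.** We have $G\succeq pI$ and $\lambda_i\ge\tau^2/(2p)$ for all $i$. In (6), the perturbation therefore changes both the numerator and the denominator by at most
$$\rho\|w\|_2\le\frac\rho{\sqrt p}\|D^Tw\|_2\le q^{-2}\sqrt{\lambda_i}\,\|D^Tw\|_2.$$
It follows that $\hat D$ has full row rank and that $\hat\lambda_i/\lambda_i\in[0.99,1.01]$.

**Step 2: each target is a combination of decoys.** Fix a target $f$. By (12), $h=e_f-c_f/(2\tau\sqrt q)$ is a null vector of $D$. Since $\|h\|_2^2=1+1/(2\tau^2)\le\tau^{-2}$, we have $\|\hat Dh\|_2\le\rho/\tau$.

The decoy submatrix satisfies $D_JD_J^T\succeq2\tau^2I$, so $\hat D_J\hat D_J^T\succeq\tau^2I$. Hence $\hat Dh=\hat D_Jy$ for some $y$ with
$$\|y\|_1\le\sqrt{|J|}\,\frac\rho{\tau^2}\le\frac1{q\tau^2}\le\frac1{2\tau}.$$
Thus $\hat d_f=\sum_{j\in J}a_j\hat d_j$, where $a=c_f/(2\tau\sqrt q)+y$ and $\|a\|_1\le1.1\sqrt q/\tau$.

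**Step 3: the relation between the weights.** By Lemma 1, $\hat w_f=\sum_{j\in J}v_j\hat w_j$ with $v_j=a_j\hat\lambda_j/\hat\lambda_f$. Steps 1 and 2 and (11) give
$$\|v\|_1\le\frac{1.01}{0.99}\cdot\frac{1.1}{\varrho(\tau_0)}\le\frac3{2R}\le1.$$
Applying Lemma 4 to each target proves the theorem. ∎
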